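# A Short Proof of the Variational Inequalities and Entropy Duality for Bounded American Options under Markov-Modulated Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of Leung's characterization of the exponential utility indifference price of an American option on a non-traded asset. The market consists of two imperfectly correlated regime-switching geometric Brownian motions. For a bounded smooth payoff, the price solves a system of variational inequalities almost everywhere and equals the value of a stopping problem with an entropic penalty. Both facts come from one pathwise identity, applied to classical solutions of a penalized heat system. For bounded continuous payoffs and for multiple exercises, we obtain the duality formula and a distributional form of the inequalities.

## I. INTRODUCTION

The holder of an American option on a non-traded asset must choose both a proxy hedge and an exercise time. Leung [1] studies this problem under exponential utility, with market coefficients driven by a finite Markov chain. His main result describes the indifference price of a bounded smooth payoff in two ways: by a system of variational inequalities (VIs) [1, Theorem 3], and by a dual formula involving relative entropy up to the exercise time [1, Theorem 11]. The first proof transforms a Hamilton–Jacobi–Bellman (HJB) inequality and leaves the details to a companion paper, which we have not seen. The second writes down another HJB inequality for the dual value and matches the two.

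Several methods are available for such problems. Leung and Sircar [2] treat general incomplete markets, building on the exponential duality theory of [3]. Oberman and Zariphopoulou [4] use viscosity solutions in a single regime. Reflected backward equations with jumps appear in [5] and [6], and a nonlinear Snell envelope for continuous filtrations is constructed in [7]. The closest detailed analytic treatment we know is that of Chen, Song, Yi and Yin [8], for a call in a single regime under a forward utility. They solve truncated quasilinear problems by the Leray–Schauder theorem, take two limits using gradient and De Giorgi–Nash–Moser estimates, and verify the limit with a generalized Itô formula. Their unbounded payoff, and their results on uniqueness and the free boundary, are outside our scope.

In this paper, we verify first and take the limit afterwards. A classical solution of the penalized system supplies a bounded hedge, an exercise time and a martingale measure. One application of Itô's formula then places the primal and dual values in the same short interval. This proves duality. It also proves that the penalized solutions converge to the price, so the price inherits the VIs.

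The argument needs no dynamic programming principle, uniqueness theorem for VIs, general duality or minimax theorem, martingale representation, or generalized Itô formula. Apart from basic stochastic calculus and the contraction principle, we quote only the local $L^q$ estimate for the heat operator and its accompanying embedding. These enter after duality and the distributional VIs have been proved.

The individual ingredients are known. The exponential change of variable is Zariphopoulou's distortion [9], which [1] uses for numerical purposes. Penalization is classical [10], as is verification at the penalized level; see [11] for an example with several regimes. Fixed-point solutions of reaction-diffusion systems for hedging problems are due to Becherer and Schweizer [12]. Our identity is a Markovian version, with a remainder, of the familiar relation between optimal wealth and the optimal density [3], [13]. Our contribution is to combine these so that one estimate gives both of Leung's theorems.

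Section II sets up the problem and states the theorem, and Section III proves it. Section IV derives the optimal strategies and treats multiple exercises.

## II. THE HEDGING PROBLEM AND ITS DUAL

We use the model of [1]. Under $P$, let $\xi$ be a Markov chain on $E=\{1,\dots,m\}$ with generator $A=(a_{ij})$, and let $W,\tilde W$ be Brownian motions. The three are independent, and the filtration is their augmented natural one. The discounted traded asset $S$ and non-traded asset $Y$ satisfy
$$
\frac{dS}{S}=\sigma(\lambda\,ds+dW),\qquad \frac{dY}{Y}=\nu\,ds+\eta(\rho\,dW+\tilde\rho\,d\tilde W).
$$
Each coefficient is a function of $\xi_s$, with $\sigma_i,\eta_i>0$, $|\rho_i|<1$ and $\tilde\rho_i=(1-\rho_i^2)^{1/2}$. The processes start at time $t\in[0,T]$ from $Y_t=y>0$ and $\xi_t=i$.

We write functions in the variable $z=\log y$, and a prime denotes $\partial_z=y\partial_y$. For $u=(u_i(t,z))_{i\in E}$, put $u[s]=u_{\xi_s}(s,\log Y_s)$. We call $u$ *regular* if $u,\partial_tu,u',u''$ are bounded and continuous on $[0,T]\times\mathbb R$. The supremum norm is $\|\cdot\|$, and $R_r=[0,T]\times[-r,r]$.

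Let $\mathcal T$ be the set of stopping times with values in $[t,T]$. Let $\Theta$ be the set of progressively measurable $\theta$ with $\mathbb E\int_t^T\theta^2ds<\infty$. Keeping the cash amount $\theta$ in $S$ produces the gain
$$
G^\theta_s=\int_t^s\theta\sigma\,dW^0,\qquad dW^0=dW+\lambda\,ds .
$$
Fix a risk aversion $\gamma>0$ and a bounded continuous payoff $g$. The values without and with the option are
$$
M(t,x,i)=\sup_{\theta\in\Theta}\mathbb E\{-e^{-\gamma(x+G^\theta_T)}\},\qquad
V(t,x,y,i)=\sup_{\theta\in\Theta,\ \tau\in\mathcal T}\mathbb E\{M(\tau,x+G^\theta_\tau+g[\tau],\xi_\tau)\}.
$$

**Definition 1:** The *indifference price* is the number $p$ for which $V(t,x-p,y,i)=M(t,x,i)$.

### A. Martingale Measures and the Merton Problem

Let $\phi$ be progressively measurable with $\int_t^T\phi^2ds<\infty$ a.s. Let $\alpha(i,j)$, $i\ne j$, be positive, bounded and predictable. Consider the positive local martingale
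$$
\begin{aligned}
Z_s={}&\exp\Big(-\int_t^s(\lambda\,dW+\phi\,d\tilde W)-\frac12\int_t^s(\lambda^2+\phi^2)\,dr\Big)\\
&\times\exp\Big(\int_t^s\sum_{j\ne\xi_r}a_{\xi_rj}\big(1-\alpha_r(\xi_r,j)\big)dr\Big)\prod_{t<r\le s,\ \xi_{r-}\ne\xi_r}\alpha_r(\xi_{r-},\xi_r).
\end{aligned}\tag{1}
$$
When $Z$ is a martingale, it is the density process $Z^Q$ of a measure $Q$. Let $\mathcal M$ be the set of these measures. By Girsanov's theorem, $W^0$ and $\tilde W+\int\phi\,ds$ are $Q$-Brownian motions.

If $\phi$ is bounded, then $Z^2$ is at most a constant times the local martingale (1) built from $(2\lambda,2\phi,\alpha^2)$. Hence $Z$ is a square-integrable martingale. Let $\mathcal M_b\subset\mathcal M$ be the set of measures with bounded $\phi$. For $\theta\in\Theta$, $\tau\in\mathcal T$ and $Q\in\mathcal M$,
$$
\mathbb E^QG^\theta_\tau=0\quad\text{if $\theta$ is bounded or $Q\in\mathcal M_b$.}\tag{2}
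$$
The first case is clear. In the second, Cauchy–Schwarz gives $\mathbb E^Q(\int_t^T\theta^2ds)^{1/2}<\infty$, and the Burkholder–Davis–Gundy inequality applies.

As in [1], define
$$
F(t)=e^{(T-t)(A-\operatorname{diag}(\lambda_i^2/2))}\mathbf 1,\qquad
\hat a_{ij}(t)=a_{ij}\frac{F_j(t)}{F_i(t)},\qquad \hat\theta=\frac{\lambda}{\gamma\sigma}.
$$
The entries of $F$ are positive because $a_{ij}\ge0$ for $i\neq j$. Let $\hat Q\in\mathcal M_b$ correspond to $\phi=0$ and $\alpha(i,j)=F_j/F_i$. Write $\hat Z$ for its density process and $\hat{\mathbb E}$ for its expectation.

**Proposition 2:** We have $M(t,x,i)=-e^{-\gamma x}F_i(t)$, and $\hat Q$ minimizes the entropy relative to $P$ over $\mathcal M$.

*Proof:* The differential equation for $F$ reads $\sum_{j\ne i}a_{ij}(1-F_j/F_i)=\partial_t\log F_i-\lambda_i^2/2$. Inserting it in (1) gives
$$
\hat Z_s=e^{-\gamma G_s^{\hat\theta}}F_{\xi_s}(s)/F_i(t).\tag{3}
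$$
Since $F(T)=\mathbf 1$, Jensen's inequality and (2) yield
$$
\mathbb Ee^{-\gamma G^\theta_T}=F_i(t)\,\hat{\mathbb E}e^{-\gamma G_T^{\theta-\hat\theta}}\ge F_i(t),
$$
with equality at $\theta=\hat\theta$. Also, (2) and (3) give $\mathbb E^Q\log Z^Q_T=\mathbb E^Q\log(Z^Q_T/\hat Z_T)-\log F_i(t)$, which is smallest at $Q=\hat Q$. ∎

### B. The Characterization of the Price

The dual criterion is the expected payoff plus the scaled entropy relative to $\hat Q$ up to exercise:
$$
D(Q,\tau)=\mathbb E^Q\Big\{g[\tau]+\frac1\gamma\log\frac{Z^Q_\tau}{\hat Z_\tau}\Big\}\in(-\infty,\infty].
$$
Put $k_i=\gamma\tilde\rho_i^2>0$, and define
$$
\begin{aligned}
\mathcal L_iv&=\tfrac12\eta_i^2v''+\big(\nu_i-\rho_i\eta_i\lambda_i-\tfrac12\eta_i^2\big)v',\\
\mathcal H_iu&=(\partial_t+\mathcal L_i)u_i-\tfrac12k_i\eta_i^2(u_i')^2+\frac1\gamma\sum_{j\ne i}\hat a_{ij}\big(1-e^{-\gamma(u_j-u_i)}\big).
\end{aligned}
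$$
The substitution $w_i=e^{-k_iu_i}$ removes the squared gradient. By the chain rule,
$$
-k_iw_i\,\mathcal H_iu=(\partial_t+\mathcal L_i)w_i-f_i(t,w),\qquad
f_i(t,w)=\tilde\rho_i^2w_i\sum_{j\ne i}\hat a_{ij}(t)\Big(1-\frac{w_j^{\gamma/k_j}}{w_i^{\gamma/k_i}}\Big).\tag{4}
$$
We write $W^{1,2}_q$ for the space of functions $v$ with $v,\partial_tv,v',v''\in L^q$.

**Theorem 3:** Let $g$ be bounded and continuous.

(a) The indifference price is a bounded continuous function $p_i(t,z)$, independent of $x$. It satisfies $p\ge g$, $p(T,\cdot)=g(T,\cdot)$ and
$$
V(t,x,y,i)=M(t,x,i)\,e^{-\gamma p_i(t,\log y)}.
$$

(b) The price has the dual representations
$$
p_i(t,z)=\sup_{\tau\in\mathcal T}\inf_{Q\in\mathcal M}D(Q,\tau)=\inf_{Q\in\mathcal M}\sup_{\tau\in\mathcal T}D(Q,\tau).
$$
Here $\mathcal M$ may be replaced by any subclass containing all measures whose $\phi$ and $\alpha$ are bounded functions of the current time and state.

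(c) With $w_i=e^{-k_ip_i}$, the distribution $(\partial_t+\mathcal L_i)w_i-f_i(t,w)$ on $(0,T)\times\mathbb R$ is nonnegative and vanishes on $\{p_i>g_i\}$.

(d) Suppose also that $g$ is $C^{1,2}$ on $[0,T]\times\mathbb R$, possibly with unbounded derivatives. Then $p_i\in W^{1,2}_q(R_r)$ for all $r>0$ and $1<q<\infty$, the derivative $p_i'$ is continuous, and almost everywhere
$$
\mathcal H_ip\le0,\qquad p_i\ge g_i,\qquad (p_i-g_i)\,\mathcal H_ip=0.\tag{5}
$$

Parts (a) and (d) are Theorem 3 of [1]. Some displays in our copy of [1] contain misprints; (5) is the system obtained by substituting the formula in (a) into the HJB inequality [1, (17)]. Part (b) contains Theorem 11 of [1], and its last sentence covers the integrability and Markov conditions imposed there on $(\phi,\alpha)$.

## III. VERIFICATION THROUGH PENALIZED PRICES

### A. A Pathwise Identity

Write a strategy as $\hat\theta+\pi$ with $\pi\in\Theta$, and set
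$$
J(\pi,\tau)=-\frac1\gamma\log\hat{\mathbb E}\,e^{-\gamma(G^\pi_\tau+g[\tau])}\in[-\infty,\infty).
$$
By Proposition 2 and (3), the pair $(\hat\theta+\pi,\tau)$ has expected utility $M(t,x,i)e^{-\gamma J(\pi,\tau)}$. Therefore
$$
V=Me^{-\gamma p},\qquad\text{where}\quad p:=\sup_{\pi,\tau}J(\pi,\tau).\tag{6}
$$
For $Q\in\mathcal M$ we have $e^{-\gamma J}=\mathbb E^Q\exp\big(-\gamma(G^\pi_\tau+g[\tau])-\log(Z^Q_\tau/\hat Z_\tau)\big)$. Jensen's inequality and (2) then give
$$
J(\pi,\tau)\le D(Q,\tau)\quad\text{if $\pi$ is bounded or $Q\in\mathcal M_b$.}\tag{7}
$$
Taking $\tau=t$ in (6) and $Q=\hat Q$ in (7) shows that $g\le p\le\|g\|$. Thus $p$ is finite, and by (6) it is the unique indifference price. Clearly $p=g$ at time $T$.

**Lemma 4:** Let $u$ be regular, with $u(T,\cdot)\le g(T,\cdot)$. Suppose that, for every $j\in E$,
$$
\mathcal H_ju\le0\ \text{ everywhere},\qquad \mathcal H_ju=0\ \text{ on }\{u_j>g_j\}.
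$$
Then there is $Q^u\in\mathcal M_b$, with entropy at most $2\gamma\|u\|$ relative to $\hat Q$, such that the three numbers $p_i(t,z)$, $\sup_\tau\inf_QD$ and $\inf_Q\sup_\tau D$ all lie in
$$
\Big[\,u_i(t,z),\ \ u_i(t,z)+\mathbb E^{Q^u}\sup_{t\le s\le T}(g-u)^+[s]\,\Big].
$$

*Proof:* Evaluate the bounded functions
$$
\pi^u=-\frac{\rho\eta}{\sigma}u',\qquad \phi=\gamma\tilde\rho\eta u',\qquad \alpha(i,j)=\frac{F_j}{F_i}e^{-\gamma(u_j-u_i)}
$$
along the state process. Let $Q^u$ be the measure given by $(\phi,\alpha)$, with density process $Z^u$. Write $\Sigma_s$ for the sum of the jumps of $u[\cdot]$ on $(t,s]$. Itô's formula and (1) give, respectively,
$$
\begin{aligned}
u[s]-u[t]+G^{\pi^u}_s&=\int_t^s(\partial_t+\mathcal L)u\,dr+\frac1\gamma\int_t^s\phi\,d\tilde W+\Sigma_s,\\
\log\frac{Z^u_s}{\hat Z_s}&=\int_t^s\Big(\sum_{j\ne\xi_r}\hat a_{\xi_rj}\big(1-e^{-\gamma(u_j-u_{\xi_r})}\big)-\frac{\phi^2}2\Big)dr-\int_t^s\phi\,d\tilde W-\gamma\Sigma_s .
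\end{aligned}
$$
Divide the second line by $\gamma$ and add it to the first. The $\tilde W$-integrals and the jumps cancel, leaving
$$
\boxed{\;u[s]+G^{\pi^u}_s+\frac1\gamma\log\frac{Z^u_s}{\hat Z_s}=u[t]+\int_t^s(\mathcal Hu)[r]\,dr.\;}\tag{8}
$$

For the upper bound, take $Q^u$-expectations in (8) at any $\tau\in\mathcal T$. By (2) and $\mathcal Hu\le0$,
$$
\frac1\gamma\,\mathbb E^{Q^u}\log\frac{Z^u_\tau}{\hat Z_\tau}\le u[t]-\mathbb E^{Q^u}u[\tau].
$$
At $\tau=T$ this gives the entropy bound. For general $\tau$ it gives
$$
D(Q^u,\tau)\le u[t]+\mathbb E^{Q^u}(g-u)[\tau].\tag{9}
$$

For the lower bound, let $\tau^u=\inf\{s\ge t:u[s]\le g[s]\}\le T$. The integrand in (8) vanishes before $\tau^u$, and $u[\tau^u]\le g[\tau^u]$ by right continuity. Hence
$$
e^{-\gamma(G^{\pi^u}_{\tau^u}+g[\tau^u])}\le e^{-\gamma u[t]}\,Z^u_{\tau^u}/\hat Z_{\tau^u}.
$$
The density ratio has $\hat Q$-mean one, so $J(\pi^u,\tau^u)\ge u[t]$.

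Since $\pi^u$ is bounded and $Q^u\in\mathcal M_b$, (7) gives both chains
$$
\begin{gathered}
J(\pi^u,\tau^u)\le p\le\sup_\tau D(Q^u,\tau),\\
J(\pi^u,\tau^u)\le\sup_\tau\inf_QD\le\inf_Q\sup_\tau D\le\sup_\tau D(Q^u,\tau).
\end{gathered}
$$
Together with (9), they prove the lemma. They remain valid when $Q$ ranges over any subclass of $\mathcal M$ containing $Q^u$. ∎

The lemma does not require $u\ge g$. Allowing a small violation of this constraint is what lets us work with regular functions.

### B. The Penalized System

**Lemma 5:** Let $K=\|g\|+1$. There are functions $u^n$ satisfying the hypotheses of Lemma 4 such that $\|u^n\|\le K$ and $(g-u^n)^+\to0$ locally uniformly. If $g$ is $C^{1,2}$, we can also arrange that $u^n(T,z)=g(T,z)$ for $|z|\le n$, and that $\sup_n|\mathcal Hu^n|$ is bounded on each $R_r$.

*Proof:* *Construction.* Take smooth cutoffs with $1_{[-n,n]}\le\chi_n\le1_{[-n-1,n+1]}$. If $g$ is $C^{1,2}$, let $\tilde g^n=g$. Otherwise, choose polynomials with $g-2^{1-n}\le\tilde g^n\le g-2^{-n}$ on $R_{n+1}$. The functions $g^n=-K+\chi_n(\tilde g^n+K)$ are regular, are at least $-K$, and increase to $g$ locally uniformly. Put $\psi^n_i=e^{-k_ig_i^n}$ and $\psi_i=e^{-k_ig_i}$.

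Let $\bar f(t,w)$ be $f$ evaluated at the projection of $w\in\mathbb R^m$ onto the box $\prod_i[e^{-k_iK},e^{k_iK}]$. It is bounded, continuous and uniformly Lipschitz in $w$. The formula for $f$ shows that
$$
\bar f_i\ge0\ \text{ if }w_i\ge e^{k_iK},\qquad \bar f_i\le0\ \text{ if }w_i\le e^{-k_iK}.\tag{10}
$$
We solve
$$
(\partial_t+\mathcal L_i)w_i=N_i:=\bar f_i(t,w)+n(w_i-\psi_i^n)^+,\qquad w_i(T)=\psi^n_i(T).\tag{11}
$$
In terms of the Gaussian semigroup $e^{s\mathcal L_i}$, its integral form is
$$
w_i(t)=e^{(T-t)\mathcal L_i}\psi_i^n(T)-\int_t^Te^{(s-t)\mathcal L_i}N_i(s)\,ds .
$$
On bounded continuous functions, the right side is a contraction for the norm $\sup_te^{-\beta(T-t)}\|w(t)\|$ once $\beta$ exceeds the Lipschitz constant of $N$ in $w$. Call its fixed point $w^n$.

The Gaussian kernel gives $\|(e^{s\mathcal L_i}h)'\|\le Cs^{-1/2}\|h\|$, which is integrable in $s$. So $(w^n)'$ is bounded and continuous, and $N_i(s)$ is Lipschitz in $z$, uniformly in $s$. The same bound, applied to the weak derivative $N_i(s)'$, shows that $(w^n)''$ is bounded and continuous. Differentiating the integral form in $t$ now shows that $w^n$ is regular and solves (11).

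*Bounds.* We use the following maximum principle: if a scalar function $h$ is regular, $h(T)\le0$, and $(\partial_t+\mathcal L_i)h\ge0$ on $\{h>0\}$, then $h\le0$. To prove it, run the diffusion with generator $\mathcal L_i$ until $h$ is first nonpositive, and apply Dynkin's formula.

By (10), the principle applies to $w_i^n-e^{k_iK}$. It also applies to $e^{-k_iK}-w^n_i$, since the penalty vanishes where $w_i^n<e^{-k_iK}\le\psi_i^n$. Thus $w^n$ stays in the box, where $\bar f=f$.

Next, for integers $1\le r\le n$, set $C_r=\|\bar f\|+\max_i\|(\partial_t+\mathcal L_i)\psi^r_i\|$ and $h=w_i^n-\psi_i^r-C_r/n$. Because $\psi^n\le\psi^r$, we have $h(T)\le0$, and the penalty exceeds $C_r$ on $\{h>0\}$. The principle therefore gives
$$
w^n_i\le\psi^r_i+C_r/n.\tag{12}
$$

*Conclusion.* The functions $u^n_i=-k_i^{-1}\log w_i^n$ are regular and bounded by $K$, and $u^n(T)=g^n(T)\le g(T)$. By (4) and (11),
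$$
\mathcal H_iu^n=-\frac{n(w_i^n-\psi_i^n)^+}{k_iw_i^n}.
$$
This is nonpositive. It vanishes where $u_i^n\ge g_i^n$, and in particular where $u^n_i>g_i$. Letting $n\to\infty$ and then $r\to\infty$ in (12) shows that $(w^n-\psi)^+$, and hence $(g-u^n)^+$, tends to zero locally uniformly. If $g$ is $C^{1,2}$, then $\psi^n=\psi^r=\psi$ on $R_r$ for $n\ge r$, so (12) bounds the penalty there by $C_r$. ∎

### C. Passage to the Limit

*Proof of Theorem 3:* Let $Q^n=Q^{u^n}$ and $\Delta_n=\sup_s(g-u^n)^+[s]\le2K$. For any $c>0$, Jensen's inequality gives $\mathbb E^{Q^n}\{c\Delta_n-\log(dQ^n/d\hat Q)\}\le\log\hat{\mathbb E}e^{c\Delta_n}$. By the entropy bound in Lemma 4,
$$
\mathbb E^{Q^n}\Delta_n\le\frac{2\gamma K+\log\hat{\mathbb E}e^{c\Delta_n}}{c}.
$$
Under $\hat Q$, the process $\log Y$ has bounded drift and volatility. So $\sup_s|\log Y_s|$ is bounded in probability, uniformly for starting points in a compact set. Lemma 5 then gives $\hat{\mathbb E}e^{c\Delta_n}\to1$ with the same uniformity. Since $c$ is arbitrary, $\mathbb E^{Q^n}\Delta_n\to0$ locally uniformly.

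The lengths of the intervals in Lemma 4 therefore tend to zero. This proves (b), and it shows that
$$
u^n\to p\quad\text{locally uniformly on }[0,T]\times\mathbb R.
$$
In particular $p$ is continuous, which completes (a).

It follows that the nonnegative functions $(\partial_t+\mathcal L_i)w_i^n-f_i(t,w^n)$ converge as distributions to $(\partial_t+\mathcal L_i)w_i-f_i(t,w)$. On a compact subset of $\{p_i>g_i\}$ they vanish for large $n$, because $u_i^n>g_i$ there. This proves (c).

For (d), we quote the following linear estimate and embedding [14, Ch. IV, §10, and Ch. II, Lemma 3.3]. If $1<q<\infty$ and $v\in C^{1,2}(R_{r+1})$ vanishes at time $T$, then
$$
\|v\|_{W^{1,2}_q(R_r)}\le C\sup_{R_{r+1}}\big(|v|+|(\partial_t+\mathcal L_i)v|\big),
$$
with $C$ independent of $v$. For $q>3$, the left side controls a Hölder norm of $v'$ on $R_r$.

Apply this to $v=w_i^n-\psi_i$ with $n\ge r+1$. By Lemma 5 and (4), the right side is bounded in $n$. Hence $w_i\in W_q^{1,2}(R_r)$, and $(w_i^n)'\to w_i'$ uniformly on $R_r$ by the Arzelà–Ascoli theorem. Since the $w^n$ are uniformly bounded away from zero, we also get $p_i\in W_q^{1,2}(R_r)$ and $(u_i^n)'\to p_i'$ uniformly on $R_r$. The chain rule (4) now holds almost everywhere for $u=p$, and it turns (c) into (5). ∎

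## IV. OPTIMAL STRATEGIES AND MULTIPLE EXERCISES

The proof of Theorem 3 did not use an optimal strategy. The same identity shows that the strategy proposed in [1] is admissible and optimal.

### A. Optimal Hedging and Exercise

**Proposition 6:** If $g$ is bounded and $C^{1,2}$, the supremum defining $V$ is attained by
$$
\theta^*=\frac{\lambda}{\gamma\sigma}-\frac{\rho\eta}{\sigma}p',\qquad \tau^*=\inf\{s\ge t:p[s]=g[s]\}.
$$

*Proof:* Under $P$, the drift of $(w^n[s])^2$ in regime $i$ is
$$
2w^n_i(\partial_t+\mathcal L_i)w^n_i+\eta_i^2|(w_i^n)'|^2+2\rho_i\eta_i\lambda_iw_i^n(w_i^n)'+\sum_ja_{ij}(w^n_j)^2 .
$$
The $w^n$ are positive and uniformly bounded, and $(\partial_t+\mathcal L_i)w_i^n\ge-\|\bar f\|$. So this drift is at least $\frac12\eta_i^2|(w_i^n)'|^2-C$, with $C$ independent of $n$. Taking expectations bounds $\mathbb E\int_t^T|(w^n)'[s]|^2ds$ uniformly in $n$. Fatou's lemma then gives $\pi^*:=\theta^*-\hat\theta\in\Theta$.

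Now use (8) with $u=u^n$ and $s=\tau^*$. Almost every path of $\log Y$ is bounded, and $(u^n)'\to p'$ locally uniformly. Hence $G^{\pi^{u^n}}_{\tau^*}\to G^{\pi^*}_{\tau^*}$ in probability.

For each $s<\tau^*$ we have $p[s]>g[s]$, so $(\mathcal Hu^n)[s]=0$ for large $n$. By the local bound in Lemma 5 and dominated convergence, the integral in (8) tends to zero a.s. Since $p[\tau^*]=g[\tau^*]$, we obtain
$$
Z^{u^n}_{\tau^*}/\hat Z_{\tau^*}\longrightarrow e^{-\gamma(G^{\pi^*}_{\tau^*}+g[\tau^*]-p[t])}\quad\text{in probability.}
$$
Each ratio has $\hat Q$-mean one. By Fatou's lemma the limit has mean at most one, which says that $J(\pi^*,\tau^*)\ge p[t]$. ∎

### B. Multiple Exercises

As in [1], the value of holding $\ell$ options is defined by $V^{(0)}=M$ and
$$
V^{(\ell)}(t,x,y,i)=\sup_{\theta\in\Theta,\ \tau\in\mathcal T}\mathbb E\{V^{(\ell-1)}(\tau,x+G^\theta_\tau+g[\tau],Y_\tau,\xi_\tau)\}.
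$$

**Proposition 7:** Let $g$ be bounded and continuous, and put $p^{(0)}=0$. For every $\ell\ge1$ we have $V^{(\ell)}=Me^{-\gamma p^{(\ell)}}$, where $p^{(\ell)}$ is the indifference price of one option with payoff $g+p^{(\ell-1)}$. Parts (a)–(c) of Theorem 3 hold for $p^{(\ell)}$ with this payoff.

*Proof:* Suppose that $V^{(\ell-1)}=Me^{-\gamma p^{(\ell-1)}}$ with $p^{(\ell-1)}$ bounded and continuous. By Proposition 2, $V^{(\ell-1)}(t,x,y,i)=M(t,x+p_i^{(\ell-1)}(t,\log y),i)$. So $V^{(\ell)}$ is the single-exercise value for the bounded continuous payoff $g+p^{(\ell-1)}$. Theorem 3 applies, and part (a) continues the induction. ∎

This gives Proposition 12 of [1], and also Proposition 5 of [1] with the VIs read as in Theorem 3(c). We do not claim the almost-everywhere form for $\ell\ge2$, since $g+p^{(\ell-1)}$ need not satisfy the hypothesis of part (d).
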